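# On the Convergence Rate of Gaussianization for Non-Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussianization builds a generative model by alternating rotations with one-dimensional maps that make the marginals normal. For Gaussian input and random rotations, the required number of layers grows linearly with the dimension $D$. Experiments have suggested the same law for general input. We prove that it fails throughout a standard class of distributions. For every whitened input with a Poincaré inequality and a Lipschitz score, $L$ random layers remove only $\tilde O(\sqrt D+L/D)$ from the Kullback–Leibler loss, for all $L$ up to $D^2/\mathrm{polylog}\,D$. A loss proportional to $D$ therefore needs a nearly quadratic number of layers. The slope $1/D$ is attained on skewed input. We also show that better rotations cannot make the method scale in general. On an explicit input, every sequence of rotations stalls for $D^{\Omega(D)}$ layers, while 17 jointly chosen layers reach exponentially small loss.

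## 1 Introduction

Most generative architectures can approximate any reasonable distribution. To choose between them, one needs to know how the required resources grow with the dimension.

Draxler et al. (2023) studied this question for Gaussianization (Chen & Gopinath, 2000), a normalizing flow that is fitted one layer at a time. For Gaussian input of small loss, they found that a layer with a random rotation removes a fraction of about $2/(D+2)$ of the loss. Extrapolating from the first layers of training, they observed linear scaling on several non-Gaussian datasets too. They left open whether better rotations could carry the method to high dimensions.

On Gaussian input every layer is linear, and the only task is to whiten. The purpose of the method is to learn what remains after whitening. There the layers are nonlinear, and each depends on the law produced by all earlier ones. We analyze this regime for the exact algorithm, without assuming a small loss. Our results are:

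- With random rotations, **every** smooth whitened input with a Poincaré inequality and loss of order $D$ requires $D^2/\mathrm{polylog}\,D$ layers to lose a fixed fraction of its loss (Theorem 1 and Corollary 1).
- For skewed input, our bound on the progress is tight up to logarithms (Theorem 2).
- No rule for choosing rotations gives a polynomial guarantee for iterative training, even on inputs that constant depth can fit (Theorem 3).

## 2 Related Work

Chen & Gopinath (2000) proved weak convergence of Gaussianization. Later variants use random or PCA rotations (Laparra et al., 2011), other target laws (Pitié et al., 2007), directions of maximal sliced Wasserstein distance (Dai & Seljak, 2021), or end-to-end training (Meng et al., 2020).

The closest work is Draxler et al. (2023), described above. Chen & Liu (2025) prove a contraction rate for a variational version on Gaussian targets, and a stationarity guarantee for general targets. Thurin et al. (2026) obtain rates for slice matching in the elliptic setting, where the maps are again linear. Cozzi & Santambrogio (2025) prove convergence of the continuous sliced Wasserstein flow to a Gaussian target, with a rate in sliced distance. These results do not determine how the KL loss of non-Gaussian input depends on depth and dimension.

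For one fixed distribution, it is classical that most projections are nearly normal (Diaconis & Freedman, 1984). The typical error has order $1/D$ for independent coordinates (Klartag & Sodin, 2012), and up to logarithms under a Poincaré inequality (Bobkov et al., 2020). This describes the first layer. Our main task is to show that the same accuracy survives almost $D^2$ adaptive nonlinear layers.

The example in Theorem 3 is related in spirit to Eldan & Shamir (2016), who use radial oscillations to defeat sums of ridge functions.

## 3 Gaussianization Fundamentals

### 3.1 Model

Let $\gamma=\mathcal N(0,I_D)$, and let $\Phi$ and $\varphi$ be the one-dimensional normal distribution function and density. A *layer* is a rotation followed by an increasing map in each coordinate. For data $X\sim p$ and a composition $f$ of layers, the loss is $\mathrm{KL}(\mathrm{law}\,f(X)\,\|\,\gamma)$. It equals $\mathrm{KL}(p\|q)$, where $q=f^{-1}_{\#}\gamma$ is the model distribution.

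### 3.2 Training

We absorb the rotations into a sequence of orthonormal bases. Put $X_0=X$. If layer $n$ uses the basis $\theta_1,\dots,\theta_D$, *iterative training* sets
$$X_{n+1}=\sum_{i=1}^D T_{\theta_i}(\theta_i\cdot X_n)\,\theta_i,\qquad T_\theta=\Phi^{-1}\circ F_\theta ,$$
where $F_\theta$ is the exact distribution function of $\theta\cdot X_n$. *Random rotations* means that the bases are independent and Haar distributed.

Let $\mathcal L_n$ be the loss of $X_n$. Coordinatewise maps preserve the dependence between coordinates, so
$$\mathcal L_n-\mathcal L_{n+1}=J_n:=\sum_{i}\mathrm{KL}\big(\mathrm{law}(\theta_i\cdot X_n)\,\|\,\mathcal N(0,1)\big)\ge0. \tag{1}$$

## 4 Scaling Behavior with Dimension

### 4.1 Random rotations

Fix $\beta\ge1$, independent of $D$.

**Assumption 1.** The input is whitened: $EX=0$ and $\mathrm{Cov}\,X=I$.

**Assumption 2.** The density is positive and $C^2$, with $\|\nabla^2\log p\|\le\beta$. It satisfies the Poincaré inequality $\mathrm{Var}f(X)\le\beta\,E|\nabla f(X)|^2$.

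Assumption 2 holds whenever $\beta^{-1}I\preceq-\nabla^2\log p\preceq\beta I$. It also holds for products of a fixed finite mixture of Gaussians with common variance, in any orientation. Non-Gaussian products of this kind have loss proportional to $D$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1 and 2, let $L\le L_*:=\lfloor D^2/(\log D)^{2C_0}\rfloor$. Then iterative training with random rotations satisfies*
$$\mathcal L_0-\mathcal L_L\le(\log D)^{C_0}\Big(\sqrt D+\frac LD\Big)$$
*with probability tending to one as $D\to\infty$, uniformly in $p$ and $L$.*

At $L=L_*$ the right side is $o(D)$, which gives the following consequence.

**Corollary 1.** *If also $\mathcal L_0=\Omega(D)$, then with probability tending to one, reducing the loss by any fixed fraction takes more than $D^2/(\log D)^{2C_0}$ layers.*

**After whitening, the required depth is at least quadratic in the dimension, up to logarithms, for every such input.** The slope in Theorem 1 cannot be improved:

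**Theorem 2.** *In the setting of Theorem 1, suppose that $\|EX^{\otimes3}\|_F^2\ge aD$ for a fixed $a>0$, and let $D\le L\le L_*$. Then $\mathcal L_0-\mathcal L_L\ge c\,aL/D$ with probability tending to one, where $c>0$ is absolute.*

The hypothesis holds for independent coordinates with a common nonzero skewness. For such input and $D^{3/2}\le L\le L_*$, the progress is $L/D$ up to logarithms. Each layer removes a fraction of about $D^{-2}$ of the loss.

The proofs, in Appendices A.1–A.5, expand the law in harmonics of angular degree $l$ and radial degree $m$. A random layer acts on such a component at rate $D^{1-l-m}$. Exactly three components have rate $1/D$: the covariance, the correlation of $X$ with $|X|^2$, and the variance of $|X|^2$. The first gives the rate $2/(D+2)$ of Draxler et al. All higher components have rate $D^{-2}$ or less.

This expansion is only useful while the law stays concentrated. We show that the exact flow remains close to a smooth flow with controlled Jacobian. The smooth flow carries concentration from $p$ to every later layer.

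### 4.2 Limitations of learned rotations

A well-chosen rotation solves a product distribution in one layer. One may therefore hope that good rotations remove the obstacle in general. They do not.

**Theorem 3.** *There is $c>0$ such that for every large $D$ there is a density $p$ with $c\le p/\gamma\le1/c$, with $\|p/\gamma\|_{C^3}\le D^{1/c}$, and with $\mathcal L_0\ge c$, for which:*

1. *For every sequence of rotations and every $L\le D^{cD}$, iterative training gives $\mathcal L_L\ge\mathcal L_0-D^{-D/2}$.*
2. *There is a flow with 17 layers whose loss is at most $e^{-cD}$.*

Part 1 covers PCA, ICA, maximal sliced Wasserstein directions, and rotations planned in advance with full knowledge of $p$. No sampling error is involved. **On this input the obstacle is iterative training, and the architecture is sufficient.**

Nearly normal marginals only show that the first layer is slow, because small displacements could reinforce each other later. Appendix A.6 rules this out using two-dimensional marginals.

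## 5 Conclusion

The linear law of Gaussianization describes whitening and does not extend to the non-Gaussian part of the loss. With random rotations, that part needs nearly quadratic depth throughout a standard class of inputs. With optimal rotations it can still need superexponential depth.

Our results concern exact marginals. Theorems 1 and 2 assume whitened input and stop at depth $D^2/\mathrm{polylog}\,D$. They do not say that quadratic depth suffices, or that the loss eventually tends to zero. Part 2 of Theorem 3 shows that a shallow flow exists, and makes no claim that gradient descent finds it.

## References

- Bobkov, Chistyakov, Götze (2020). Poincaré inequalities and normal approximation for weighted sums. *Electron. J. Probab.* 25.
- Carlen, Carvalho, Loss (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.* 191.
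- Chen, Gopinath (2000). Gaussianization. *NeurIPS.*
- Chen, Liu (2025). Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732.
- Cozzi, Santambrogio (2025). Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313.
- Dai, Seljak (2021). Sliced iterative normalizing flows. *ICML.*
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- Draxler, Kühmichel, Rousselot, Müller, Schnörr, Köthe (2023). On the convergence rate of Gaussianization with random rotations. *ICML.*
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. *COLT.*
- Huang, Niles-Weed, Tropp, Ward (2022). Matrix concentration for products. *Found. Comput. Math.* 22.
- Huang, Tropp (2021). From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli* 27.
- Klartag, Sodin (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56.
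- Laparra, Camps-Valls, Malo (2011). Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Netw.* 22.
- Meng, Song, Song, Ermon (2020). Gaussianization flows. *AISTATS.*
- Pitié, Kokaram, Dahyot (2007). Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107.
- Ricard, Xu (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* 44.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
- Thurin, Boyer, Nadjahi (2026). Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

## A Proofs

### A.1 Conventions and tools

The symbols $E$, $P$ and $\|\cdot\|_q$ refer to the data, with the rotations frozen. The symbols $\mathbf E$ and $\mathbf P$ refer to the rotations, and $\mathbf E_n$ conditions on layers $0,\dots,n-1$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

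In A.1–A.5, both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(\log D)^{C'}b$ for large $D$. The exponent $C'$ is absolute and does not depend on $C_0$. Fixed multiplicative constants are absorbed by this notation. Put
$$\nu=4\lceil\log^2D\rceil,\qquad \xi(y)=\frac{|y|^2-D}{\sqrt{2D}}.$$

**Moments.** Let $f$ be Lipschitz with values in symmetric matrices, possibly scalars. For even $q$, the Poincaré inequality implies (Huang & Tropp, 2021)
$$\big(E\,\mathrm{tr}|f-Ef|^q\big)^{1/q}\le C\sqrt\beta\,q\,\Big(E\,\mathrm{tr}\big[\textstyle\sum_i(\partial_if)^2\big]^{q/2}\Big)^{1/q}. \tag{2}$$

**Products.** Let $\Gamma_0,\dots,\Gamma_{L-1}$ be adapted $D\times D$ matrices with $\|\Gamma_n\|\le a$ and $\sum_n\|\mathbf E_n\Gamma_n\|\le b$ almost surely. Then
$$\Big(\mathbf E\big\|\textstyle\prod_n(I+\Gamma_n)\big\|^\nu\Big)^{1/\nu}\le D^{1/\nu}\exp(b+2\nu La^2). \tag{3}$$
The argument is that of Huang et al. (2022). In the norm $(\mathbf E\,\mathrm{tr}|\cdot|^\nu)^{1/\nu}$, one has $\|U+V\|^2\le\|U\|^2+(\nu-1)\|V\|^2$ whenever $\mathbf E[V|U]=0$ (Ricard & Xu, 2016). Divide factor $n$ by $1+\|\mathbf E_n\Gamma_n\|$. Each step then multiplies the squared norm by at most $1+4\nu a^2$.

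**Frames.** For a Haar basis and a function $\zeta$ on the sphere,
$$\mathbf{Var}\textstyle\sum_i\zeta(\theta_i)\le2D\,\mathbf E\zeta(\theta)^2. \tag{4}$$
Indeed, averaging over the equator has eigenvalues of modulus at most $1/(D-1)$ on nonconstant spherical harmonics (compare Carlen et al., 2003).

**Harmonics.** The $k$-th Hermite space of $L^2(\gamma)$ is the orthogonal sum of the spaces
$$\mathcal H_{l,m}=\{R_{l,m}(\xi)\,h:\ h\text{ harmonic and homogeneous of degree }l\},\qquad l+2m=k.$$
Here $R_{l,m}$ is the orthonormal polynomial of degree $m$ for the law $|y|^2\sim\chi^2_{D+2l}$. Its coefficients are bounded as $D\to\infty$, and $\|R_{l,m}h\|_\gamma=\|h\|_\gamma$.

Let $e_\theta=\mathrm{He}_k(\theta\cdot y)/\sqrt{k!}$, where $\mathrm{He}_k$ is the Hermite polynomial. By rotation invariance, $f\mapsto\mathbf E_\theta\langle f,e_\theta\rangle_\gamma e_\theta$ acts on $\mathcal H_{l,m}$ as a scalar. This scalar is
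$$\lambda_{l,m}=\frac{k!}{2^m\,m!\;D(D+2)\cdots(D+2l+2m-2)}\asymp D^{-l-m}. \tag{5}$$
To see this, identify the Hermite space with symmetric tensors, so that $e_\theta$ becomes $\theta^{\otimes k}$. Then $\mathcal H_{l,m}$ consists of the forms $Q=|y|^{2m}h$, and $\lambda_{l,m}=\mathbf EQ(\theta)^2/\|Q\|_F^2$. Finally, $k!\|Q\|_F^2=Q(\partial)Q$ equals $\mathbf Eh(\theta)^2$ times the denominator in (5).

### A.2 Regular vectors

Call $Y=Y(X)$ *regular with witness $F$* if $F$ is a smooth Lipschitz map and
$$EY=0,\qquad E|Y|^2=D,\qquad \|Y\|_q\le qD\ \ (q\ge1),\qquad\|\mathrm{Cov}\,Y-I\|_F\le\log D,$$
$$\big\|\,\|\nabla F(X)\|\,\big\|_\nu\le\log D,\qquad P\big(|Y-F(X)|>\nu^3\big)\le e^{-\nu/8}.$$
The input is regular with witness the identity. The first three conditions hold for every later $X_n$, because its coordinates in some basis are standard normal.

**Lemma 1.** *Let $Y$ be regular, let $W=F(X)$, and fix $q,l,m$.*

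*(a) $\|f(Y)-Ef(Y)\|_q\lesssim\mathrm{Lip}\,f$.*

*(b) $\|Y^\top BY-\mathrm{tr}B\|_q\lesssim\|B\|_F$. Hence $\|\xi(Y)\|_q\lesssim1$, and $\|E[fYY^\top]\|_F\lesssim\|f\|_2$ for every centered random variable $f$.*

*(c) Let $U(y)=\sum_ay_aU_a$, with symmetric $U_a$ of size at most $D+1$ and $\|\sum_aU_a^2\|\le1$. Then $\|U(Y)\|\lesssim1$ in $L^q$. Also $\|U(W)\|$ and $\xi(W)$ are $\tilde O(1)$ in $L^{\nu/2}$.*

*(d) $\|Q(Y)\|_q\lesssim D^{(l-2)_+/2}\|Q\|_\gamma$ for $Q\in\mathcal H_{l,m}$.*

*Proof.* By (2), $\|f(W)-Ef(W)\|_\nu\lesssim\mathrm{Lip}\,f$, and so $\|W-EW\|_\nu\lesssim\sqrt D$. Since $W$ is close to $Y$ with high probability, $|EW|\lesssim\sqrt D$. Hölder's inequality on the exceptional event now gives $\|Y-W\|_q\lesssim1$. This proves (a) and shows that $|EW|\lesssim1$.

Summing over rows gives $\|BW\|_\nu\lesssim\|B\|_F$. For symmetric $B$, inequality (2) then bounds the fluctuation of $W^\top BW$ by $\tilde O(\|B\|_F)$ in $L^{\nu/2}$. Replacing $W$ by $Y$ costs the same amount in $L^q$. The covariance condition controls the mean. This proves (b) and the claim about $\xi(W)$.

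For the rest of (c), apply (2), using $\|U(y)\|\le|y|$ and $\sum_iU(\partial_iF)^2\preceq\|\nabla F\|^2\sum_aU_a^2$.

In (d), Hölder's inequality removes the factor $R_{l,m}(\xi)$. The cases $l\le2$ follow from (a) and (b). Each further degree costs $\sqrt D$, because $|h|\le|y||\nabla h|$ and $\sum_i\|\partial_ih\|_\gamma^2=l\|h\|_\gamma^2$. ∎

For a random variable $f$, define $u^f_{l,m}\in\mathcal H_{l,m}$ by $\langle u^f_{l,m},Q\rangle_\gamma=E[fQ(Y)]$ for all $Q\in\mathcal H_{l,m}$. By (5) and Lemma 1(d), for fixed $j\ge1$,
$$\mathbf E_\theta\big(E[f\,\mathrm{He}_j(\theta\cdot Y)]\big)^2=j!\!\!\sum_{l+2m=j}\!\!\lambda_{l,m}\|u^f_{l,m}\|_\gamma^2\lesssim\frac{\|f\|_2^2}{D^2}+\frac{1_{j=1}|E[fY]|^2+1_{j=2}E[f\xi]^2}{D}. \tag{6}$$
For $f=1$ we write $u_{l,m}=R_{l,m}(\xi)h_{l,m}$. Note that $u_{1,0}=u_{0,1}=0$.

### A.3 One layer

Throughout this subsection $Y$ is regular. Put
$$c_k(\theta)=E\,\mathrm{He}_k(\theta\cdot Y),\qquad w_\theta(t)=-\sum_{k=2}^K\frac{c_k(\theta)}{k!}\mathrm{He}_{k-1}(t).$$

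**Lemma 2.** *For a suitable absolute constant $K$, with probability at least $1-D^{-20}$ over $\theta$,*
$$\max_{1\le k\le K}|c_k(\theta)|\lesssim1/D,\qquad \sup_t|F_\theta-\Phi-\varphi w_\theta|\le D^{-100}.$$

*Proof.* By (6), $\mathbf Ec_k^2\lesssim D^{-2}$. Hypercontractivity for polynomials of bounded degree on the sphere gives the first claim outside probability $Ke^{-\nu}$.

The product formula for Bessel functions gives $\mathbf E_\theta e^{\theta\cdot y}=\prod_j(1+\alpha_jz)$, where $z=y\cdot y/D$ and $\alpha_j>0$. Comparing Taylor coefficients shows that $\sum\alpha_j=\frac12$ and $\sum\alpha_j^2=\frac1{2(D+2)}$. Since $|(1+x)e^{-x}|\le e^{|x|^2/2}$, we obtain, also for complex $y$,
$$|e^{-z/2}\,\mathbf E_\theta e^{\theta\cdot y}|\le e^{|z|^2/(4D)}.$$

Let $Y'$ be an independent copy of $Y$. Consider the event that $|Y|^2/D-1$, $|Y'|^2/D-1$ and $Y\cdot Y'/D$ all have modulus at most $D^{-1/4}$. By Lemma 1, it fails with probability smaller than any fixed power of $1/D$. On this event the function
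$$e^{-(s^2+t^2)/2}\,\mathbf E_\theta e^{\theta\cdot(sY+tY')}=\sum_{j,k}\frac{s^jt^k}{j!\,k!}\,\mathbf E_\theta\big[\mathrm{He}_j(\theta\cdot Y)\mathrm{He}_k(\theta\cdot Y')\big]$$
is bounded for complex $|s|,|t|\le D^{1/8}$. By Cauchy's estimate, the coefficient of $s^jt^k$ is $O(D^{-(j+k)/8})$.

The Fourier–Stieltjes transform of $F_\theta-\Phi-\varphi w_\theta$ is $d_\theta(s)=E\rho_s(\theta\cdot Y)$, where
$$\rho_s(t)=e^{ist}-e^{-s^2/2}\sum_{k\le K}\frac{(is)^k}{k!}\mathrm{He}_k(t)=e^{-s^2/2}\sum_{k>K}\frac{(is)^k}{k!}\mathrm{He}_k(t).$$
Write $\mathbf E|d_\theta(s)|^2$ as an expectation over $(Y,Y')$. The complement of our event is negligible, because $|\rho_s(t)|\le C_K\min(|s|,1)(1+|t|)^K$. For $|s|\le D^{1/16}$, the event itself contributes $O((|s|D^{-1/8})^{2K+2})$.

For $|s|>D^{1/16}$, the finite sum is exponentially small. Moreover, $\mathbf E_\theta e^{is\theta\cdot(Y-Y')}=O(|s|^{-j})$ on our event for every fixed $j$. This holds because $|Y-Y'|\ge\sqrt D$, and each fixed derivative of the density of a coordinate of $\sqrt D\,\theta$ is bounded in $L^1$.

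For large $K$ we conclude that $\mathbf E|d_\theta(s)|\le D^{-130}\min(|s|,1)$ for all $s$. When the $c_k$ are bounded, Esseen's inequality bounds the supremum in the lemma by
$$C\int_{|s|\le D^{101}}|d_\theta(s)/s|\,ds+CD^{-101}.$$
Markov's inequality finishes the proof. ∎

Call $\theta$ *good* if the bounds of Lemma 2 hold. Call a layer good if all its directions are good. Let $\hat w_\theta$ be $w_\theta$ times a smooth cutoff that equals one for $|t|\le\log D$ and zero for $|t|\ge2\log D$. Set $\hat w_\theta=0$ for bad $\theta$. Define
$$v(y)=\sum_i\hat w_{\theta_i}(\theta_i\cdot y)\,\theta_i,\qquad r(y)=\tfrac12\sum_i(\theta_i\cdot y)\,\hat w_{\theta_i}(\theta_i\cdot y)^2\,\theta_i .$$
On all of $\mathbb R^D$,
$$\mathrm{Lip}\,v\lesssim D^{-1},\quad|v|\lesssim D^{-1/2},\quad\mathrm{Lip}\,r\lesssim D^{-2},\quad|r|\lesssim D^{-3/2}. \tag{7}$$

Write the exact layer as $y+v(y)+r(y)+\kappa(y)$, and put $t_0=10\sqrt{\log D}$. For small $(1+|t|)|x|$ we have
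$$\Phi^{-1}(\Phi(t)+\varphi(t)x)=t+x+tx^2/2+O\big((1+t^2)|x|^3\big).$$
On a good layer, therefore,
$$|\theta_i\cdot\kappa(y)|\lesssim D^{-3}\ \text{ if }|\theta_i\cdot y|\le t_0,\qquad\|\kappa(Y)\|_4\lesssim D^{-5/2}. \tag{8}$$
The second bound uses $P(|\theta_i\cdot Y|>t_0)\lesssim D^{-50}$ and the fact that $T_{\theta_i}(\theta_i\cdot Y)$ is standard normal.

The three components of rate $1/D$ are the blocks of
$$Z=\mathrm{Cov}(\tilde Y)-I=\begin{pmatrix}A&b\\b^\top&s\end{pmatrix},\qquad\tilde Y=(Y,\xi(Y)).$$
Here $\mathrm{tr}A=0$ and $\|Z\|_F\lesssim1$.

**Lemma 3.** *There are a set $\mathcal T\subset\{|y|\le2\sqrt D\}$ and smooth vector fields $g$, $S$, $G_{A,b}$ with the following properties.*

*(a) With probability at least $1-e^{-\nu/2}$, the ball of radius $\nu^3$ around $F(X)$ lies in $\mathcal T$.*

*(b) On $\mathcal T$, $\big|\mathbf Ev-g-(G_{A,b}+S)/(D+2)\big|\le D^{-4}$.*

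*(c) Globally, $\mathrm{Lip}\,g\lesssim D^{-2}$, $|g|\lesssim D^{-3/2}$, $\mathrm{Lip}\,S\le C|s|$ and $|S|\lesssim|s|$. The field $G_{A,b}$ depends only on $(A,b)$, linearly, and $\|\nabla^jG_{A,b}\|\le C(\|A\|+|b|)D^{(1-j)/2}$ for $0\le j\le3$.*

*(d) On $\mathcal T$, with $f=b\cdot y+\frac34s\xi$,*
$$\frac{G_{A,b}+S}{D+2}=-\frac1D\Big(Ay+\xi b+\sqrt{2/D}\,fy\Big)+\tilde O(\|Z\|D^{-3/2}).$$

*Proof.* For $|y|\le2\sqrt D$, removing the cutoffs changes $\mathbf Ev(y)$ by at most $D^{-5}$, by Cauchy–Schwarz. Without cutoffs, (5) gives the mean field
$$D\,\mathbf E_\theta[w_\theta(\theta\cdot y)\theta]=-\sum_{2\le l+2m\le K}\frac{D\lambda_{l,m}}{l+2m}\,\nabla u_{l,m}(y).$$

*Terms with $l+m\ge3$.* For a unit vector $a$, we have $h_{l,m}(a)=E[R_{l,m}(\xi)Q_a(Y)]$, where $Q_a$ is the harmonic part of $(a\cdot y)^l/l!$. This is a polynomial in $a\cdot y$ and $|y|^2/D$ with bounded coefficients. Hence $|h_{l,m}(a)|\lesssim1$. By polarization,
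$$\|\nabla^jh_{l,m}(y)\|\lesssim D^{(l-j)/2}\qquad(|y|\le2\sqrt D). \tag{9}$$

For $l=1,2,3$, the map $y\mapsto\nabla^{l-1}h_{l,3-l}(y)$ is linear. After division by a power of $\log D$, it satisfies the hypothesis of Lemma 1(c):

- For $l=1,2$, Lemma 1(d) gives $\|h_{l,3-l}\|_\gamma\lesssim1$. For $l=2$ we use the symmetric dilation of the vector $\nabla h$.
- For $l=3$, the hypothesis asks that every contraction of the coefficient tensor with a unit vector have Frobenius norm $\tilde O(1)$. The tensor is proportional to the traceless part of $EY^{\otimes3}$. The bound follows from Lemma 1(b) and $|E[|Y|^2Y]|\lesssim\sqrt D$.

Let $\mathcal C$ be the convex set on which $|y|\le2\sqrt D$ and these three maps have norm at most $\Lambda$. Let $\mathcal T=\mathcal C\cap\{|\xi|\le\Lambda\}$. Lemma 1(c) gives (a) when $\Lambda$ is a large enough power of $\log D$.

Treat $y$ and $\xi$ as independent variables in
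$$\nabla u_{l,m}=R_{l,m}(\xi)\nabla h_{l,m}+R_{l,m}'(\xi)\,h_{l,m}\sqrt{2/D}\,y.$$
On $\mathcal C\times[-\Lambda,\Lambda]$, its Lipschitz constant is $\lesssim\max_{(2-m)_+\le j\le2}\sup_{\mathcal C}\|\nabla^jh_{l,m}\|$. Multiply this by the weight $D^{1-l-m}$. For $m\ge3$, (9) gives $\tilde O(D^{-2})$. For $m\le2$ it gives $\tilde O(D^{-(l+m)/2})$, which suffices when $l+m\ge4$. In the three remaining cases, the definition of $\mathcal C$ gives $\tilde O(D^{-2})$.

The values at $y=0$ are also $\tilde O(D^{-2})$. To define $g$, project $y$ onto $\mathcal C$, clip $\xi(y)$ to $[-\Lambda,\Lambda]$, evaluate the sum of these terms, and mollify at scale $D^{-5}$.

*Terms with $l+m=2$.* These sum to $-\nabla(u_{2,0}+u_{1,1}+\frac34u_{0,2})/(D+2)$, where
$$u_{2,0}=\tfrac12y^\top Ay,\qquad u_{1,1}=\tfrac D{D+2}(b\cdot y)\big(\xi-\sqrt{2/D}\big),\qquad u_{0,2}=\tfrac{Ds}{2D+4}\big(\xi^2-\sqrt{8/D}\,\xi-1\big).$$
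Let $\psi$ be a fixed smooth cutoff in $|y|/\sqrt D$ that equals one up to 2. Put $G_{A,b}=-\psi\nabla(u_{2,0}+u_{1,1})$. Let $S$ be $-\frac34\psi\nabla u_{0,2}$, with $\xi$ smoothly truncated beyond $\Lambda$. The remaining claims follow by differentiation. ∎

Let $Z^+$ be the value of $Z$ after the layer. Put
$$\Delta=(Z^+-Z)\,1\{\text{layer good}\},\qquad\varepsilon=\frac{\|Z\|_F^2}D+\frac1{D^2},\qquad M=\begin{pmatrix}A&b\\2b^\top&3s/2\end{pmatrix}.$$

**Lemma 4.**

*(a) $\|\Delta\|\lesssim1/D$.*

*(b) $\mathbf E\Delta=-\frac1D\big[M(I+Z)+(I+Z)M^\top\big]+e$, with $\|e\|_F\lesssim D^{-3/2}$ and $\|e\|\lesssim\varepsilon$. In particular, the blocks of $\mathbf E\Delta$ are $-2A/D$, $-3b/D$ and $-3s/D$, up to $\tilde O(\varepsilon)$ in operator norm.*

*(c) $\mathbf E\|\Delta\|_F^2\le3\|A\|_F^2/D+\tilde O(D^{-2})$.*

*(d) The last diagonal entry of $\Delta$ has variance $\tilde O(D^{-3})$.*

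*Proof.* For a random vector $V$, put $\|V\|_*=\|\mathrm{Cov}\,V\|^{1/2}$. For a vector field $V$, put $\tilde V=(V,\sqrt{2/D}\,y\cdot V)$. If $\mathrm{Lip}\,V\le a$ and $|V|\le a\sqrt D$, then $\tilde V$ is $Ca$-Lipschitz on the ball of radius $2\sqrt D$. Lemma 1 then gives $\|\tilde V(Y)\|_*\lesssim a$.

The increment of $\tilde Y$ is
$$\tilde v+\tilde r+\tilde\kappa+\big(0,\ |v+r+\kappa|^2/\sqrt{2D}\big).$$
By (7) and (8), $\|\tilde v\|_*\lesssim1/D$, and the other terms are $\tilde O(D^{-2})$ in $\|\cdot\|_*$. Here we use $\mathrm{Lip}(|v|^2/\sqrt D)\lesssim D^{-2}$. On a good layer it follows that, in operator norm,
$$\Delta=N+N^\top+\tilde O(D^{-2}),\qquad N=E[\tilde v(Y)\tilde Y^\top].$$
This proves (a). Bad layers have probability at most $D^{-19}$ and are negligible below.

For (b), insert Lemma 3(b) into $\mathbf EN$. The event $Y\notin\mathcal T$ is negligible. The field $g$ contributes $\tilde O(D^{-2})$ in operator norm. By Lemmas 3(d) and 1(b), the lift of the remaining field is
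$$-M\tilde Y/D-\sqrt2\,D^{-3/2}(fY,0),$$
up to $\tilde O(\|Z\|_FD^{-3/2})$ in $L^2$. Since $f$ is centered, Lemma 1 gives $\|E[fY\tilde Y^\top]\|_F\lesssim\|Z\|$. So $e$ is the sum of a term of Frobenius norm $\tilde O(\|Z\|_FD^{-3/2})$ and a term of operator norm $\tilde O(D^{-2})$. This proves (b).

For (c), the last row and column contribute $\tilde O(D^{-2})$ by (a). Up to a negligible cutoff error, the upper block of $N$ is $\sum_i\theta_iE[w_{\theta_i}(\theta_i\cdot Y)Y]^\top$. Its part with $k=2$ is $-\frac12\Pi(I+A)$, where $\Pi=\sum_i(\theta_i^\top A\theta_i)\theta_i\theta_i^\top$. We have $\mathbf E\|\Pi\|_F^2=2\|A\|_F^2/(D+2)$, and $\|\Pi A\|_F\lesssim1/D$ on good layers.

For $k\ge3$, summing (6) over $f=Y_1,\dots,Y_D$ gives $\mathbf E_\theta|E[\mathrm{He}_{k-1}(\theta\cdot Y)Y]|^2\lesssim1/D$. These parts therefore have mean squared Frobenius norm $\tilde O(D\cdot D^{-2}\cdot D^{-1})$. This proves (c).

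For (d), the last entry of $N$ is $\sum_i\zeta(\theta_i)$, where
$$\zeta(\theta)=\sqrt{2/D}\,E[(\theta\cdot Y)\,\hat w_\theta(\theta\cdot Y)\,\xi].$$
Use $t\,\mathrm{He}_{k-1}=\mathrm{He}_k+(k-1)\mathrm{He}_{k-2}$, the identity $E\xi=0$, and (6). This gives $\mathbf E\zeta^2\lesssim D^{-4}$. Now apply (4). ∎

### A.4 Many layers

A subscript $n$ denotes the objects of A.3 for $Y=X_n$. We redefine $Z_{n+1}=Z_n+\Delta_n$, which changes it only after a bad layer. Put
$$H_n=\tfrac12\big(\mathrm{tr}Z_n-\log\det(I+Z_n)\big).$$

First we check that $H_0\le C(\beta)$. The Poincaré inequality gives $\mathrm{Var}\,\xi\le2\beta$. Also $\det(I+Z_0)=\mathrm{Var}f$ for $f=\xi-b_0\cdot x$. Let $U=(D+x\cdot\nabla\log p)/\sqrt D$. Integration by parts gives
$$E[fU]=-\sqrt2,\qquad EU^2=1-\tfrac1DE[X^\top\nabla^2\log p\,X]\le1+\beta.$$
Hence $\mathrm{Var}f\ge2/(1+\beta)$, and the bound on $H_0$ follows.

Fix a constant $\omega>C(\beta)$. Put $n_0=\lceil D\log^2D\rceil$ and $\eta=(\log D)^{-C_0}$, so that $L_*\le\eta^2D^2$. We define smooth maps $\Psi_n$ and a stopping time $\sigma$ together, by induction. For $n<\sigma$ let
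$$\Psi_n=\mathrm{id}+(v_n-\mathbf E_nv_n)+r_n+g_n+\frac{G_{A_n,b_n}+S_n}{D+2}.$$
For $n\ge\sigma$ let $\Psi_n=\mathrm{id}$. Write $\Psi_{k,n}=\Psi_{n-1}\circ\dots\circ\Psi_k$. Let $\sigma$ be the first $n$ at which one of the following occurs:

- **(S1)** Layer $n-1$ was bad.
- **(S2)** $H_n>\omega$, or both $n\ge n_0$ and $\|Z_n\|_F>1/\log D$.
- **(S3)** $\sum_{k\le n,\,k<n_0}\|Z_k\|/D>\sqrt{\log\log D}$, or $\sum_{n_0\le k\le n}(\varepsilon_k+|s_k|/D)>\eta$.
- **(S4)** $X_n$ is not regular with witness $\Psi_{0,n}$.

**Lemma 5.** *If $C_0$ is large enough, then $\mathbf P(\sigma\le L_*)\le H_0/\omega+o(1)$. Moreover,*
$$\mathbf E\big[\|Z_n\|_F^2;\ n\le\sigma\big]\le C_\omega e^{-c_\omega n/D}+\tilde O(1/D). \tag{10}$$

*Proof.* **Step 1: (S1)–(S3).** Condition (S1) has total probability at most $D^{-17}$.

Let $n<\sigma$. On the set $\{H\le\omega+1\}$, the matrix $(I+Z)^{-1}$ is bounded and $H\asymp\|Z\|_F^2$. By Lemma 4(a), the matrix $(I+Z_n)^{-1/2}\Delta_n(I+Z_n)^{-1/2}$ differs from $\Delta_n$ by $\tilde O(1/D)$ in Frobenius norm. Expanding the logarithm gives
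$$H_{n+1}-H_n\le\tfrac12\mathrm{tr}\big[(I-(I+Z_n)^{-1})\Delta_n\big]+0.26\,\|\Delta_n\|_F^2+\tilde O(D^{-2}).$$
By Lemma 4(b), the first term has conditional mean $-\mathrm{tr}(M_nZ_n)/D+\tilde O(\|Z_n\|_FD^{-3/2})$. Furthermore,
$$\mathrm{tr}(MZ)=\|A\|_F^2+3|b|^2+\tfrac32s^2\ge\|Z\|_F^2.$$
Together with Lemma 4(c), this yields
$$\mathbf E_nH_{n+1}\le H_n-\frac{\|Z_n\|_F^2}{10D}+\tilde O(D^{-2}).$$
Iterating proves (10).

For a suitable deterministic $a=\tilde O(D^{-2})$, the process $H_{n\wedge\sigma}+a(L_*-n)$ is a nonnegative supermartingale. The maximal inequality bounds the probability of the first part of (S2) by $H_0/\omega+o(1)$. Starting instead at $n_0$, and using (10), it bounds the second part by $\tilde O(1/D+\eta^2)$.

By (10), the first stopped sum in (S3) has bounded mean. The stopped sum of the $\varepsilon_k$ over $k\ge n_0$ has mean $\tilde O(\eta^2)$. For $n<\sigma$, Lemma 4 also gives
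$$s_{n+1}=(1-3/D)s_n+\tilde O(\varepsilon_n)+m_n,$$
where the $m_n$ are martingale differences of variance $\tilde O(D^{-3})$. Unroll this recursion from $n_0$. Each weighted martingale sum has $L^2$ norm $\tilde O(1/D)$. So the stopped sum of $|s_k|/D$ has mean $\tilde O(D^{-1/2}+\eta^2)$. By Markov's inequality, (S3) has probability $o(1)$ when $C_0$ is large.

**Step 2: Jacobians.** We claim that for $k\le n\le L_*$ and every point $y$ determined before layer $k$,
$$\big(\mathbf E_k\|\nabla\Psi_{k,n}(y)\|^\nu\big)^{1/\nu}\le e^{-1}\log D. \tag{11}$$
Put $y_j=\Psi_{k,j}(y)$ and $\Gamma_j=\nabla\Psi_j(y_j)-I$. For $j<\sigma$, (7) and Lemma 3(c) give
$$\|\Gamma_j\|\lesssim1/D,\qquad\|\mathbf E_j\Gamma_j\|\le C\|Z_j\|/D+\tilde O(D^{-2}).$$
By (3) and (S3), the factors with $j<n_0$ contribute at most $C\exp(C\sqrt{\log\log D})$.

For $j\ge n_0$, this bound on the mean is too large to sum. We cancel its main part with a corrector, a standard device in stochastic averaging. Let $B_j=\nabla G_{A_j/2,\,b_j/3}(y_j)$. By (S2) and Lemma 4(a), $\|B_j\|\le\frac12$ up to and including time $\sigma$. For $j<\sigma$ we have
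$$|y_{j+1}-y_j|\lesssim D^{-1/2},\qquad|\mathbf E_jy_{j+1}-y_j|\lesssim\|Z_j\|D^{-1/2}+D^{-3/2}.$$
Taylor's formula and Lemmas 3(c) and 4 therefore give
$$\|B_{j+1}-B_j\|\lesssim1/D,\qquad\mathbf E_j(B_{j+1}-B_j)=-\tfrac1D\nabla G_{A_j,b_j}(y_j)+\tilde O(\varepsilon_j).$$
On the other hand, $\mathbf E_j\Gamma_j=\frac1D\nabla G_{A_j,b_j}(y_j)+\tilde O(|s_j|/D+D^{-2})$. Write
$$(I+B_{j+1})(I+\Gamma_j)(I+B_j)^{-1}=I+\Gamma_j',$$
so that $\Gamma_j'=(B_{j+1}-B_j+\Gamma_j+B_{j+1}\Gamma_j)(I+B_j)^{-1}$. The main terms of the means cancel, and $\|\mathbf E_jB_{j+1}\Gamma_j\|\lesssim\varepsilon_j$. Thus
$$\|\Gamma'_j\|\lesssim1/D,\qquad\|\mathbf E_j\Gamma'_j\|\lesssim\varepsilon_j+|s_j|/D.$$
By (3) and (S3), the product of the factors $I+\Gamma_j'$ has bounded $L^\nu$ norm when $C_0$ is large. The correctors telescope, and (11) follows.

**Step 3: (S4).** By (11), Fubini's theorem and Markov's inequality, the Jacobian condition for regularity holds for all $n\le L_*$ outside probability $D^2e^{-\nu}$. The covariance condition follows from $H_n\le\omega$. It remains to compare $X_n$ with $\Psi_{0,n}(X)$.

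Work under the joint law of data and rotations. Put $d_k=X_{k+1}-\Psi_k(X_k)$. Then
$$X_n-\Psi_{0,n}(X)=\sum_{k<n}\big[\Psi_{k+1,n}(X_{k+1})-\Psi_{k+1,n}(\Psi_k(X_k))\big].$$
Outside joint probability $D^5e^{-\nu/2}$, the following four statements hold for all indices up to $L_*$.

1. Each bracket has norm at most $|d_k|\log D$. To see this, average (11) along the segment between the two points and use Markov's inequality.
2. For $k<\sigma$, the ball of radius $\nu^3$ around $\Psi_{0,k}(X)$ lies in $\mathcal T_k$. This is Lemma 3(a).
3. If $|X_k|\le2\sqrt D$, then all coordinates of $X_k$ and $X_{k+1}$ in the basis of layer $k$ have modulus at most $\nu$. This uses the Gaussian marginals of $X_{k+1}$, and the bound $\mathbf P(\theta\cdot y\ge t)\le e^{-t^2/8}$ for $|y|\le2\sqrt D$.
4. Fewer than $\nu$ pairs $(k,i)$ satisfy both $|X_k|\le2\sqrt D$ and $|\theta_i\cdot X_k|>t_0$, where $\theta_i$ belongs to layer $k$.

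To prove statement 4, apply the last tail bound to the signed sums of $j$ basis vectors, divided by $\sqrt j$. It shows that $j$ specified coordinates of one layer all exceed $t_0$ in modulus with conditional probability at most $(2D^{-12})^j$. Multiply over layers and sum over the at most $D^{3\nu}$ sets of $\nu$ pairs.

Suppose that statements 1–4 hold, that $n\le\sigma$, and that no layer before $n$ was bad. Assume inductively that $|X_k-\Psi_{0,k}(X)|\le\nu^3$ for all $k<n$. Then $X_k\in\mathcal T_k$. By (8) and Lemma 3(b), $|d_k|$ is at most $D^{-2}$, plus $2\nu+1$ for each pair counted in statement 4. Hence $\sum_{k<n}|d_k|\le3\nu^2$, and
$$|X_n-\Psi_{0,n}(X)|\le3\nu^2\log D\le\nu^3.$$
This closes the induction. By Markov's inequality, the exceptional data have probability at most $e^{-\nu/8}$, except on a set of rotations of probability $o(1)$. ∎

### A.5 Proofs of Theorems 1 and 2

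It suffices to prove each conclusion outside probability $H_0/\omega+o(1)$. Indeed, $\omega$ is arbitrary, and the exponents of $\log D$ do not depend on it.

Let $\mathcal G$ be the event that no layer before time $L\wedge\sigma$ is bad. On $\mathcal G$, write $X_{n\wedge\sigma}-X=\mathcal M_n+\mathcal R_n$ for $n\le L$, where
$$\mathcal M_n=\sum_{k<n\wedge\sigma}(v_k-\mathbf E_kv_k)(X_k).$$
This is a martingale with values in $L^2(p)$. By (7) and Doob's inequality,
$$\mathbf E\max_{n\le L}\|\mathcal M_n\|_2^2\lesssim L/D. \tag{12}$$
By (7), (8) and Lemma 3, each increment of $\mathcal R_n$ has $L^2(p)$ norm $\tilde O(\|Z_k\|_F/D+D^{-3/2})$. Minkowski's inequality and (10) give
$$\mathbf E\big[\max_{n\le L}\|\mathcal R_n\|_2^2;\ \mathcal G\big]^{1/2}\lesssim1+LD^{-3/2}. \tag{13}$$

*Proof of Theorem 1.* Let $V=-\log(p/\gamma)$. Then $\nabla^2V\preceq\beta I$, and integration by parts gives $E|\nabla V(X)|^2\le\beta D$. We have $\mathcal L_0=-EV(X)$ and
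$$\mathcal L_n=\mathrm{KL}(\mathrm{law}\,X_n\|p)-EV(X_n)\ge-EV(X_n).$$
Therefore
$$0\le\mathcal L_0-\mathcal L_n\le E\big[\nabla V(X)\cdot(X_n-X)\big]+\tfrac\beta2\|X_n-X\|_2^2 .$$
Take $n=L\wedge\sigma$ and integrate over $\mathcal G$. The term $E[\nabla V\cdot\mathcal M_L]$ has mean zero and is $\tilde O(L)$. Its mean over $\mathcal G$ is thus negligible, because $\mathbf P(\mathcal G^c)\le D^{-17}$. By (12) and (13),
$$\mathbf E[\mathcal L_0-\mathcal L_{L\wedge\sigma};\ \mathcal G]\lesssim\sqrt D+L/D.$$
Markov's inequality and Lemma 5 complete the proof, once $C_0$ is large. ∎

*Proof of Theorem 2.* Let $\mathsf T_n=EX_n^{\otimes3}$. By Lemma 1(b), each contraction of $\mathsf T_0$ with a unit vector has Frobenius norm $\tilde O(1)$. By Lemma 1(c), the matrix $\mathsf T_0(Y,\cdot,\cdot)$ has operator norm $\tilde O(1)$ in $L^4$ for every regular $Y$. Replacing the three arguments one at a time gives, for $n<\sigma$,
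$$|\langle\mathsf T_n-\mathsf T_0,\mathsf T_0\rangle|\lesssim\sqrt D\,\|X_n-X\|_2 .$$
By (12) and (13), the right side is $\tilde O(\eta D)=o(D)$ for all $n\le L$, with probability $1-o(1)$ on $\{\sigma>L\}$. In that case $\|\mathsf T_n\|_F^2\ge aD/2$.

On a good layer, Pinsker's inequality, Lemma 2 and the equivalence of norms on polynomials of degree at most $K$ give
$$J_n\ge c\sum_ic_3(\theta_i)^2-D^{-150}.$$
Since $c_3(\theta)=\langle\mathsf T_n,\theta^{\otimes3}\rangle$, formula (5) gives
$$\mathbf E_n\sum_ic_3(\theta_i)^2\ge D\lambda_{3,0}\|\mathsf T_n\|_F^2\ge2a/D.$$
Restricting to good layers changes this mean negligibly and bounds each sum by $\tilde O(1/D)$. By Azuma's inequality, the total over $L$ layers differs from the sum of its conditional means by $\tilde O(\sqrt L/D)=o(L/D)$, with probability $1-o(1)$. Now sum (1). ∎

### A.6 Proof of Theorem 3

This proof is independent of A.1–A.5 and uses its own notation.

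**The input.** Fix a nonzero $b\in C_c^\infty(\mathbb R)$ with $|b'|\le\frac12$, and put $g_s(z)=z+b(z+\sin s)$. Let $z$ be standard normal and $s$ independently uniform on $[0,2\pi]$. Let $\tau$ be the increasing map that makes $g_s(z)$ standard normal. It is a diffeomorphism that equals the identity outside a compact set.

For fixed $s$, write the density of $\tau(g_s(z))$ as $(1+a(y,s))\varphi(y)$. The function $a$ is smooth, nonzero and compactly supported in $y$. It has mean zero in $s$, and $1+a$ is bounded away from zero. With $x'=(x_3,\dots,x_D)$, set
$$s(x)=D(x_2+|x'|^2),\qquad u_0(x)=a(x_1,s(x))=\sum_{j\ne0}a_j(x_1)e^{ijs(x)}.$$

Let $\chi$ be $1_{[-3D,3D]}$ convolved $D$ times with the uniform law on $[-1,1]$. It equals one on $[-2D,2D]$ and vanishes outside $[-4D,4D]$. Its Fourier transform satisfies $|\hat\chi(\omega)|\le6D\min(1,|\omega|^{-D})$. Define
$$u=(u_0-\kappa)\,\chi(|x|^2),\qquad p=(1+u)\gamma,$$
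where the constant $\kappa$ makes $\int u\,d\gamma=0$.

Given unit vectors $\theta,\theta'$, choose a subspace of dimension $D-4$ orthogonal to $e_1,e_2,\theta,\theta'$. Write $\chi$ as a Fourier integral, and average $u_0\chi$ over this subspace with Gaussian weight. The term with frequencies $(j,\omega)$ acquires the factor
$$(1-2i(jD+\omega))^{-(D-4)/2}.$$
For $|\omega|\le D/2$, this has modulus at most $D^{-(D-4)/2}$. Larger $\omega$ are controlled by the decay of $\hat\chi$. On the support of $u$, two derivatives in the other four variables cost at most $D^C(|j|+|\omega|)^2$, and the $a_j$ decay rapidly in $C^2$.

Put $\epsilon=D^{-D/3}$. For large $D$ we obtain $|\kappa|\le D^{-2D/5}$ and
$$\big|E_\gamma[f\mid\theta\cdot x,\ \theta'\cdot x]\big|\le\epsilon\qquad\text{for }f\in\{u,\ \partial_\theta u,\ \partial_\theta\partial_{\theta'}u\}. \tag{14}$$
The stated bounds on $p/\gamma$ follow from the construction. Under $\gamma$, the phase $s(x)$ is asymptotically uniform modulo $2\pi$ and is independent of $x_1$. So $\int|u|\,d\gamma\ge c$, and Pinsker's inequality bounds $\mathcal L_0$ from below.

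**Part 2.** The density $p_0=(1+u_0)\gamma$ is Gaussianized exactly by
$$x_1\mapsto(\mathrm{id}+b)^{-1}\big(\tau^{-1}(x_1)+\sin s(x)\big)-\sin s(x).$$
Moreover, $\mathrm{KL}(p\|p_0)\le C(\kappa^2+\gamma\{|x|^2>2D\})\le e^{-cD}$.

Suppose that $h=h_1-h_2$ for increasing diffeomorphisms $h_1,h_2$ of $\mathbb R$. We can add $\sum_{i\in I}h(x_i)$ to a coordinate outside $I$ as follows: apply $h_1$ on $I$, add, apply $h_2\circ h_1^{-1}$, subtract, and apply $h_2^{-1}$. This uses two linear maps between increasing coordinatewise maps. Both $t^2=(t^3+t^2+t)-(t^3+t)$ and $\sin Dt=(2Dt+\sin Dt)-2Dt$ have the required form.

Apply $\tau^{-1}$ to $x_1$. Then add $|x'|^2$ to $x_2$, add $\sin Dx_2$ to $x_1$, apply $(\mathrm{id}+b)^{-1}$ to $x_1$, subtract $\sin Dx_2$ from $x_1$, and restore $x_2$. This takes eight linear maps. By the singular value decomposition, each linear map together with the following coordinatewise map costs two layers. The first coordinatewise map costs one more, which gives 17.

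**Part 1.** From here on, $a\lesssim b$ means $|a|\le(Le^D)^Cb$ with an absolute $C$. Fix any rotations and $n\le L$, and put $\delta^2=\delta_n^2=\sum_{k<n}J_k$.

Let $S_k$ be the inverse of layer $k$. Define $\pi_n=\gamma$ and $\pi_k=(S_k)_\#\pi_{k+1}$, so that $q=\pi_0$ is the model. Since $\log t\le t-1$,
$$\delta^2=E_p\log\frac q\gamma\le\int u\,dq=\sum_{k<n}\int(u\circ S_k-u)\,d\pi_{k+1}. \tag{15}$$
We claim that if $\delta\le D^{-D/7}$, then
$$\delta^2\lesssim\epsilon\delta+\delta^{11/5}. \tag{16}$$

*Size of the layers.* The measure $(S_k)_\#\gamma$ is the product of the marginals of $X_k$, and its divergence from $\gamma$ is $J_k$. By the triangle inequality, every $\pi_k$ is within Hellinger distance $\sum_{j<n}\sqrt{J_j}\lesssim\delta$ of $\gamma$. Consequently,
$$\int f\,d(\pi_k-\gamma)\lesssim\delta\|f\|_{L^2(\gamma)}+\delta^2\|f\|_\infty. \tag{17}$$

A coordinate of $S_k$ has the form $t+w(t)=F_\theta^{-1}(\Phi(t))$. The function
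$$\Phi(t+w(t))-\Phi(t)=(\Phi-F_\theta)(t+w(t))$$
has supremum and total variation at most $2\delta$, by Pinsker's inequality. For $|t|\le2\sqrt D+2$ we have $\varphi(t)\ge e^{-CD}$. Hence $w$ has supremum and total variation $\lesssim\delta$ on $|t|\le2\sqrt D+1$.

Set $w=0$ outside this interval. By monotonicity, this does not change $f\circ S_k$ when $f$ is supported in the ball of radius $2\sqrt D$. Let $W_k(x)=\sum_iw_i(\theta_i\cdot x)\theta_i$ be the resulting displacement.

*Expansion.* Uniformly in $x$,
$$u\circ S_k-u-\nabla u\cdot W_k-\tfrac12W_k^\top\nabla^2u\,W_k\lesssim\delta^3 .$$
By (14), the two Taylor terms have $\gamma$-integral $\lesssim\epsilon\delta$. By (17), the quadratic term has integral $\lesssim\delta^3$ against $\pi_{k+1}-\gamma$. It remains to integrate each term $\partial_\theta u\,w(\theta\cdot x)$ against $\pi_{k+1}-\gamma$.

Mollify $w$ at scale $\varrho\le1$. Bounded variation gives $\|w-w^\varrho\|_{L^2(\gamma)}\lesssim\delta\sqrt\varrho$. By (17), replacing $w$ with $w^\varrho$ costs $\lesssim\delta^2\sqrt\varrho+\delta^3$. For $f=\partial_\theta u\,w^\varrho(\theta\cdot x)$ we have $\|f\|_{C^j}\lesssim\delta\varrho^{-j}$ for $j\le2$, and
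$$\int f\,d(\pi_{k+1}-\gamma)=\sum_{k<j<n}\int(f\circ S_j-f)\,d\pi_{j+1}.$$
By Taylor's formula and (17), each summand equals $\int\nabla f\cdot W_j\,d\gamma$ up to an error $\lesssim\delta^3/\varrho^2$. This last integral involves only two directions at a time, so (14) bounds it by $\lesssim\epsilon\delta^2/\varrho$. Choosing $\varrho=\delta^{2/5}$ and summing in (15) proves (16).

*The loss cannot jump.* Talagrand's (1996) inequality $W_2^2(\mu,\mathcal N(0,1))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,1))$ gives $E|X_{k+1}-X_k|^2\le2J_k$. Since $\mathcal L_n\le\mathcal L_0$,
$$\mathrm{KL}(\mathrm{law}\,X_n\|p)\le E\big[\log(1+u(X))-\log(1+u(X_n))\big]\lesssim\delta_n .$$
By (14), every marginal density of $p$ is at most $(1+\epsilon)\varphi$. Data processing now gives $J_n\lesssim\delta_n+\epsilon$.

Choose $c$ so small that, for $L\le D^{cD}$, all implicit factors are at most $D^{D/1000}$. Suppose that $\delta_n\le D^{-3D/10}$, which holds for $n=0$. The bound on $J_n$ gives $\delta_{n+1}\le D^{-D/7}$. So (16) applies at time $n+1$, and its last term can be absorbed into the left side. This gives
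$$\delta_{n+1}\le2D^{D/1000}\epsilon\le D^{-3D/10}.$$
By induction, $\mathcal L_0-\mathcal L_L=\delta_L^2\le D^{-D/2}$. ∎
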